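# Output-Layer Extraction under Per-Prompt Rate Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extraction of a language model's output layer through an interface that accepts a logit bias and returns only the most likely token. The standard attack reads at least $h$ logits from each prompt, where $h$ is the hidden dimension. Carlini et al. (2024) therefore suggested, as a defense, a cap $k$ on the number of biased queries per prompt. We determine what this defense achieves for well-conditioned layers and independent prompts. No cap prevents extraction. With $V$ tokens and any $1\le k\le h$, including $k=1$, $\tilde O(Vh^2/(k\varepsilon^2))$ queries recover $h$ exactly and the layer to error $\varepsilon$. We prove a lower bound for all adaptive attacks that matches this rate, up to logarithms, when $k\lesssim h/\log(V/h)$. We also show that the factor $\varepsilon^{-2}$ persists under every fixed cap. It disappears when $k$ reaches $h\log(1/\varepsilon)$, up to factors logarithmic in $V$.

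## 1 Introduction

Many learned models are available only through a query interface, and their owners want to know how much the answers reveal about the parameters (Tramèr et al., 2016). Language model interfaces often let the user add a *logit bias* to the scores of chosen tokens. This feature exposes the output layer (Carlini et al., 2024; Finlayson et al., 2024). Even when only the top token is returned, binary search on the bias reveals each logit. The logit vectors of different prompts lie in a common subspace. Its dimension is the hidden dimension $h$, and it determines the output layer up to a change of basis.

This attack finds linear relations among the logits of a single prompt. Fewer than $h$ generic logits satisfy no such relation. Carlini et al. (2024, Section 8.2) accordingly suggested limiting the biased queries on each prompt to a fifth of the dimension to be concealed. They discuss the practical drawbacks of this defense, but do not analyze its security. Two questions remain. Can an attacker combine a few answers from each of many prompts, when it observes none of their hidden states? If so, how much does the cap raise the cost of the best attack?

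We answer both questions with the following results.

- **The cap hides neither the dimension nor the layer.** For every cap $1\le k\le h$, a polynomial-time attack recovers both with $\tilde O(Vh^2/(k\varepsilon^2))$ queries. It biases two tokens at a time and does not know the distribution of the hidden states.
- **This cost is optimal.** For $k\lesssim h/\log(V/h)$, every attack needs $\Omega(Vh^2/(k\varepsilon^2\log^2V))$ queries. This is our main technical result. It allows adaptive, arbitrarily large biases on all tokens at once.
- **High precision becomes cheap only at a larger cap.** A cap of order $h\log(1/\varepsilon)$ is necessary and sufficient, up to factors logarithmic in $V$, for a cost polylogarithmic in $1/\varepsilon$.

## 2 Related Work

Morris et al. (2024) extract logits from a token-only interface by binary search. Zhang and Conitzer (2020) study the closely related problem of learning valuations from purchases, and search over many coordinates at once. These methods learn one score vector by querying it many times. Under a small cap, no score vector can be learned.

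Cao et al. (2023) recover the row space of a rank-$r$ matrix with $d$ columns from two entries per row, using on the order of $r^2d\log d$ rows. Lounici (2014) and Gonen et al. (2016) estimate covariances and subspaces from partly observed vectors. Dirksen et al. (2022) estimate covariances from randomly thresholded bits. Our first attack combines these ideas. It obtains its bits by offering large offsets to two alternatives, as Scheid et al. (2024) do to learn an agent's preferences. The case $k=1$ needs a different estimator, since a prompt then provides no second bit to correlate with the first.

Barnes et al. (2020) bound the Fisher information of short messages and apply the van Trees inequality (Gill and Levit, 1995). We follow the same outline. Their bounds require a score function for the unquantized sample. No such function exists here, because layers with different column spaces give mutually singular logit distributions. We use the geometry of argmax answers instead, together with a cone argument of the kind used in sparse regression (Bickel et al., 2009).

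The closest work is that of Carlini et al. (2024) and Finlayson et al. (2024), whose token-only attacks need at least order $h$ queries on a prompt. More recently, Chen and Gong (2026) exploit floating-point effects in bias addition, and Ellis et al. (2026) infer the hidden dimension from log-probabilities without a bias. We know of no earlier attack or lower bound for token-only extraction under a per-prompt cap.

## 3 Extraction with Small Caps

**Setup.** The output layer is a matrix $W\in\mathbb R^{V\times h}$ with rows $w_1,\dots,w_V$. A prompt has a hidden state $g\in\mathbb R^h$ and logits $z=Wg$. A query names a prompt and a bias $b\in\mathbb R^V$. It returns a token in

$$\operatorname*{argmax}_{i\in[V]}\,(z_i+b_i),$$

with arbitrary tie-breaking. Adding the same vector to every row changes no answer. We therefore take $W=JW$, where $J=I-\mathbf 1\mathbf 1^\top/V$.

The attacker has an unlimited supply of prompts. Their hidden states are i.i.d. from an unknown distribution and are never observed. The attacker may query prompts adaptively and in any order, but at most $k$ times each. Its output $\widehat W\in\mathbb R^{V\times h}$ is *$\varepsilon$-accurate*, for $\varepsilon\in(0,1]$, if

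$$\min_{B\in\mathbb R^{h\times h}}\|\widehat WB-W\|_F\le\varepsilon\sqrt V. \tag{1}$$

Up to normalization, this is the error measure of Carlini et al. (2024). We work under two assumptions, with a known parameter $\kappa\ge1$.

**H1.** $\mathbb E[gg^\top]=I$. For all $i$ and $t>0$, $\|w_i\|\le1$ and $\mathbb P(|z_i|>t)\le2e^{-t^2/2}$.

**H2.** The eigenvalues of $W^\top W$ lie in $[V/(\kappa h),\,\kappa V/h]$.

**Remark.** The condition $\mathbb E[gg^\top]=I$ is a choice of basis. In this basis, $\varepsilon$ bounds the root-mean-square error of a logit. The hidden states need not be centered or Gaussian.

Let $Q^\star(k,\varepsilon)$ be the smallest total query budget with which some attack, knowing $h$, is $\varepsilon$-accurate with probability at least $2/3$ on every instance satisfying H1 and H2.

The letters $c,C$ denote positive absolute constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm and $\sigma_h$ is the $h$-th largest singular value. The notation $\tilde O,\tilde\Theta$ hides powers of $\ell$, where

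$$\ell=\ln(e\kappa V/\varepsilon),\qquad \tau=C_1\sqrt\ell,\qquad T=2\tau.$$

The constant $C_1$ is large enough that, with high probability, all prompts used by our attacks satisfy $\|z\|_\infty\le\tau$ (Appendix A).

**Comparisons.** Suppose $\|z\|_\infty\le\tau$. Given $i\ne j$ and $\theta\in[-T,T]$, put bias $3T$ on token $i$ and bias $3T+\theta$ on token $j$. No other token can win. One query therefore returns

$$\mathrm{cmp}(i,j,\theta)=\operatorname{sign}(z_i-z_j-\theta),$$

with either sign at a tie. If $\theta$ is uniform on $[-T,T]$ and $d=z_i-z_j$, integration gives

$$\mathbb E[T\,\mathrm{cmp}(i,j,\theta)]=d,\qquad \mathbb E[T^2+2T\theta\,\mathrm{cmp}(i,j,\theta)]=d^2. \tag{2}$$

We use these identities to estimate $M=\mathbb E[zz^\top]=WW^\top$. This matrix has rank $h$ and the same column space as $W$.

**Warm up: one query per prompt.** Draw $i,j$ independently and uniformly from $[V]$, and draw $\theta$ uniformly from $[-T,T]$. Set $X=0$ if $i=j$. Otherwise set

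$$X=-\frac{V^2}{2}\big(T^2+2T\theta\,\mathrm{cmp}(i,j,\theta)\big)\,Je_ie_j^\top J. \tag{3}$$

The matrix $\Delta_{ij}=(z_i-z_j)^2$ satisfies $J\Delta J=-2zz^\top$. Hence a single returned token gives an unbiased estimate of $zz^\top$.

**Several queries per prompt.** Let $m=\max\{1,\lfloor k/2\rfloor\}$. For $k\ge2$, draw a uniform $m$-element subset $S\subset[V]$. For $i\in S\setminus\{1\}$, set $y_i=T\,\mathrm{cmp}(i,1,\theta_i)$ with independent uniform thresholds. If $1\in S$, let $y_1$ be uniform on $\{-T,T\}$. Define $u=(V/m)\sum_{i\in S}y_ie_i$. Repeat the procedure independently on the same prompt to obtain $u'$, and set

$$X=(Ju)(Ju')^\top. \tag{4}$$

This turns at most $k$ queries into $m^2$ products, which explains the factor $1/k$ in the cost.

**Lemma 1.** *If $\|z\|_\infty\le\tau$, the matrix $X$ in (3) or (4) satisfies $\mathbb E[X\mid z]=zz^\top$ and $\|X\|\le2V^2T^2/m$. Moreover,*

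$$\mathbb E[XX^\top\mid z],\ \mathbb E[X^\top X\mid z]\ \preceq\ \frac{3V^2T^2}{m}\Big(zz^\top+\frac{VT^2}{m}I\Big).$$

The resulting attack needs only an upper bound $\bar h$ on the hidden dimension.

> **Algorithm 1.** Input: $k,\bar h,\kappa,\varepsilon$.
> 1. Take $n=\lceil C\kappa^3V\bar h^2T^4\ln V/(m^2\varepsilon^2)\rceil$ fresh prompts.
> 2. On each prompt, form $X$ by (3) if $k=1$ and by (4) otherwise.
> 3. Let $\widehat M$ be the average of the matrices $(X+X^\top)/2$.
> 4. Output the eigenvectors of $\widehat M$ whose eigenvalues exceed $V/(2\kappa\bar h)$.

**Theorem 1.** *Assume H1 and H2, and let $1\le k\le h\le\bar h\le V$. With probability at least $0.9$, Algorithm 1 outputs exactly $h$ vectors, and they form an $\varepsilon$-accurate matrix. It makes at most $k$ queries per prompt and at most*

$$C\kappa^3\,\frac{V\bar h^2\,\ell^3}{k\,\varepsilon^2}$$

*queries in total.*

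Appendix B proves both statements. For the cap suggested by Carlini et al., we obtain the following.

**Corollary 1.** *For fixed $\kappa$ and $h\ge5$, $Q^\star(\lfloor h/5\rfloor,\varepsilon)=\tilde O(Vh/\varepsilon^2)$.*

At constant accuracy, the cost under this cap is within logarithmic factors of the number of weights.

## 4 Extraction with Large Caps

With a larger cap, the attacker can measure the hidden state through a fixed set of *anchor* differences. It can then regress a batch of other logits on them. We assume here that $h$ is known, for instance from Algorithm 1.

**Unbiased measurements.** To *measure* $z_i-z_j$, run $r$ steps of bisection on $[-T,T]$. Then make one comparison at a uniform point of the remaining interval. Return the upper endpoint if the answer is $+1$, and the lower endpoint otherwise. The result is unbiased and has error at most $2T2^{-r}$. If $i=j$, return zero without a query.

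**Noise in the anchors.** Least squares is biased when its regressors are noisy. We measure the anchors twice and use the second copy as an instrumental variable.

> **Algorithm 2.** Input: $h,\kappa,\varepsilon,r$.
> 1. Draw $s=\lceil C\kappa h\ln V\rceil$ independent uniform pairs of tokens. Their logit differences are the anchors.
> 2. Set $n=\lceil C\kappa h\tau^2\ln V\,(1+2^{-r}/\varepsilon^2)\rceil$. Measure the anchors on $n$ fresh prompts. Let $U\in\mathbb R^{s\times h}$ contain the top $h$ left singular vectors of the resulting $s\times n$ matrix.
> 3. Split the tokens into $\lceil V/s\rceil$ batches of size at most $s$. For each batch, take $n$ fresh prompts. On prompt $t$, obtain two independent anchor measurements $x_t,x_t'$, and a measurement $y_t$ of the differences $z_i-z_1$ in the batch.
> 4. For each batch, compute $\big(\sum_ty_tx_t'^\top U\big)\big(\sum_tU^\top x_tx_t'^\top U\big)^{-1}$. Stack these blocks into $\widetilde W$ and output $J\widetilde W$.

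**Theorem 2.** *Assume H1 and H2. Let $r\ge C\ln(\kappa V\ell)$ be an integer and let $k\ge C\kappa\,rh\ln V$. Then Algorithm 2 respects the cap, is $\varepsilon$-accurate with probability at least $0.9$, and makes at most*

$$C\kappa^2\,r\,Vh\,\ell^3\Big(1+\frac{2^{-r}}{\varepsilon^2}\Big)$$

*queries.*

Appendix C contains the proof. Taking $r$ of order $\ell$ gives a total cost of $\tilde O(Vh)$ for fixed $\kappa$.

## 5 Lower Bounds

Throughout this section,

$$\kappa\ge64,\qquad V\ge Ch,\qquad h\ge C\ln V,\qquad\varepsilon\le c. \tag{5}$$

Both bounds hold even if the attacker knows that the hidden states are standard Gaussian.

**Theorem 3.** *Under (5), if $1\le k\le ch/\ln(V/h)$, then*

$$Q^\star(k,\varepsilon)\ge\frac{c\,Vh^2}{k\,\varepsilon^2\ln^2V}.$$

**Theorem 4.** *Under (5), for every $k\ge1$,*

$$Q^\star(k,\varepsilon)\ge V^{-C-32k/h}\,\varepsilon^{-2}.$$

**Information needed.** For a deterministic attack, let $P_W(\omega)$ be the probability of the answer sequence $\omega$. The trace of its Fisher information is

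$$\mathcal I(W)=\mathbb E_W\|\nabla_W\ln P_W(\omega)\|_F^2.$$

Appendix D defines a compact set $\mathcal G^+$ of typical Gaussian matrices, on which the next two lemmas hold.

**Lemma 2.** *Under (5), some deterministic attack with cap $k$ and budget $Q^\star(k,\varepsilon)$ satisfies $\sup_{W\in\mathcal G^+}\mathcal I(W)\ge cVh^2/\varepsilon^2$.*

**Information in one prompt.** The answers on a prompt confine its hidden state to a polyhedron, which we call its *cell*. The cell may be very thin, so its individual faces may contribute very large terms to the gradient. The next lemma shows that these terms mostly cancel.

**Lemma 3.** *Let $W\in\mathcal G^+$, and consider a cell of Gaussian measure $p(W)>0$ defined by at most $k$ answers. Put $L=\ln(1/p(W))$ and $\Lambda=\nabla_W\ln p(W)$.*

*(i) If $k\le ch/\ln(V/h)$, then $\|\Lambda\|_F\le C(L+\ln V)$.*

*(ii) For every $k$, $\|\Lambda\|_F\le V^Ce^{16L/h}$.*

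Part (i) rests on a sign pattern. Raising the logit of a token that never won can only shrink the cell, while raising all logits equally leaves it unchanged. The gradient with respect to logit shifts therefore sums to zero and has at most $k$ positive entries. Such a vector behaves like a $k$-sparse vector, however many tokens were biased. A random layer is well conditioned on these vectors.

Appendix D proves the lemmas and both theorems. Together with the upper bounds, they give the following conclusions.

**Corollary 2.** *Assume (5) and fix $\kappa$.*

1. *For $1\le k\le ch/\ln(V/h)$, $Q^\star(k,\varepsilon)=\tilde\Theta(Vh^2/(k\varepsilon^2))$.*
2. *For any fixed $V,h,k$, $Q^\star(k,\varepsilon)=\varepsilon^{-2+o(1)}$ as $\varepsilon\to0$.*
3. *A cap $k\ge C\kappa h\ell\ln V$ gives $Q^\star(k,\varepsilon)=\tilde O(Vh)$. Conversely, even $Q^\star(k,\varepsilon)\le1/\varepsilon$ requires $k\ge\frac h{32}\big(\frac{\ln(1/\varepsilon)}{\ln V}-C\big)$.*

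## 6 Conclusion and Possible Extensions

A per-prompt cap does not keep the hidden dimension or the output layer secret. It does make accurate extraction more expensive. For small caps, the optimal number of queries per weight is $h/(k\varepsilon^2)$ up to logarithms. Without a cap, it is polylogarithmic.

**Intermediate caps.** Above $ch/\ln(V/h)$, our bounds leave polynomial factors in $V$ undetermined. They locate the transition to cheap high precision only up to logarithms. We have also not optimized the dependence on $\kappa$.

**Correlated prompts.** The hard instances assign independent hidden states to distinct prompts. In a real model, similar prompts may have nearly equal hidden states, which could weaken the cap. Our lower bounds describe the worst case for the attacker and do not certify a particular deployed model.

## Appendix A. Standard Tools

We use four published results.

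- **Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $X$ be a random $V\times V$ matrix, $V\ge2$, with $\|X\|\le b$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le v$. With probability at least $0.99$, the average of $n$ independent copies is within $C(\sqrt{v\ln V/n}+b\ln V/n)$ of $\mathbb EX$ in operator norm.
- **Matrix Chernoff** (Tropp, 2015, Theorem 5.1.1). Consider a sum of independent positive semidefinite $h\times h$ matrices, each of norm at most $b$. If its mean is $\succeq\mu I$, then the sum is $\succeq\mu I/2$ except with probability at most $he^{-\mu/(8b)}$.
- **Gaussian singular values** (Davidson and Szarek, 2001, Theorem II.13). For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix are within $\sqrt b+t$ of $\sqrt a$, except with probability at most $2e^{-t^2/2}$.
- **Log-concave moments** (Karlin et al., 1961). A nonnegative random variable $\xi$ with a log-concave density satisfies $\mathbb E\xi^2\le2(\mathbb E\xi)^2$. Its standard deviation is therefore at most its mean.

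**Truncation.** Call a prompt *bad* if $\|z\|_\infty>\tau$. By H1, this has probability $q\le2Ve^{-C_1^2\ell/2}$, and $\mathbb Ez_i^4\le16$. Replace the hidden state of each bad prompt by zero, and let $\widetilde M\preceq M$ be the resulting second moment of the logits. By Cauchy–Schwarz,

$$\|M-\widetilde M\|\le\sum_i\mathbb E[z_i^2\mathbf 1_{\rm bad}]\le4V\sqrt q.$$

Both algorithms use at most $CC_1^4e^{10\ell}$ prompts. Choose $C_1$ large after fixing the constants in their sample sizes. Then no prompt is bad with probability at least $0.99$, and

$$\|M-\widetilde M\|\le\varepsilon/(8\kappa). \tag{6}$$

Appendices B and C analyze the truncated prompts, at a cost of $0.01$ in success probability.

## Appendix B. Query Bound for Small Caps

**Proof of Lemma 1.** For $k=1$, unbiasedness follows from (2) and $J\Delta J=-2zz^\top$. The scalar in parentheses in (3) has absolute value at most $3T^2$. Hence $\|X\|\le\frac32V^2T^2$ and

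$$\mathbb E[XX^\top\mid z]\preceq\tfrac94V^4T^4\,J\,\mathbb E[e_ie_i^\top]\,J\preceq\tfrac94V^3T^4I.$$

For $k\ge2$, put $d=z-z_1\mathbf 1$, so that $Jd=z$. By (2), $\mathbb E[u\mid z]=d$. Conditional independence of $u$ and $u'$ gives unbiasedness. Also $\|u\|^2=\|u'\|^2=V^2T^2/m$, which bounds $\|X\|$. With $\rho=\frac{V(m-1)}{m(V-1)}\in[0,1]$,

$$\mathbb E[uu^\top\mid z]=\rho\,dd^\top+\operatorname{diag}\Big(\frac{VT^2}m-\rho d_i^2\Big)\preceq dd^\top+\frac{VT^2}mI.$$

The bound follows from $XX^\top\preceq\|u'\|^2Juu^\top J$. In both cases, $X^\top X$ is handled symmetrically. ∎

**Proof of Theorem 1.** Since $\|\widetilde M\|\le\kappa V/h\le\kappa V/m$, Lemma 1 gives the Bernstein parameters

$$v=6\kappa V^3T^4/m^2,\qquad b=2V^2T^2/m.$$

Let $\eta=\varepsilon V/(4\kappa\bar h)$. By the choice of $n$ and $m\le\bar h$, we have $\|\widehat M-\widetilde M\|\le\eta/2$ with probability at least $0.99$. With (6), this gives $\|\widehat M-M\|\le\eta$.

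The nonzero eigenvalues of $M$ are at least $V/(\kappa\bar h)$. By Weyl's inequality, exactly $h$ eigenvalues of $\widehat M$ exceed the threshold, and the others have absolute value at most $\eta$. Let $\Pi$ project onto the selected eigenvectors. Then $\|(I-\Pi)M\|\le2\eta$. Since $W=MW(W^\top W)^{-1}$,

$$\|(I-\Pi)W\|_F\le\sqrt h\cdot2\eta\sqrt{\kappa h/V}\le\varepsilon\sqrt V.$$

This is (1). The query count follows from $m\ge k/3$ and $T^4\ln V\le C\ell^3$. ∎

## Appendix C. Query Bound for Large Caps

**Proof of Theorem 2.** A prompt receives at most $3s(r+1)\le k$ queries. The total is at most $Cr(V+s)n$, which is within the stated bound.

*Conditioning.* Let $A\in\mathbb R^{s\times h}$ have rows $w_i-w_j$, one for each anchor pair. Each row has norm at most $2$ and second moment $2W^\top W/V\succeq2I/(\kappa h)$.

By H2, every truncated hidden state has norm at most $\Gamma=\tau\sqrt{\kappa h}$. By (6) and H2, its second moment is $\succeq I/2$. Matrix Chernoff and a union bound show that, with probability at least $0.98$,

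$$\sigma_h(A)\ge1,\qquad\frac1n\sum_tg_tg_t^\top\succeq\frac I4 \tag{7}$$

in step 2 and in every batch. Condition on anchors and hidden states satisfying (7).

*Coordinates.* Each measured vector has error at most $\delta=2T\sqrt s\,2^{-r}$. The assumption on $r$ ensures that $2^r\ge C's^2\Gamma^4T^2$, for any prescribed constant $C'$. In particular, $\Gamma^2\delta\le1/100$.

Put $B=U^\top A$, and let $G\in\mathbb R^{h\times n}$ contain the hidden states of step 2. By (7), $\sigma_h(AG/\sqrt n)\ge1/2$. Weyl's inequality, applied before and after projection by $U^\top$, gives $\sigma_h(BG/\sqrt n)\ge1/2-2\delta\ge1/4$. Hence $\|B^{-1}\|\le4\Gamma$.

Condition also on step 2. In any batch, the vectors

$$\hat g_t=B^{-1}U^\top x_t,\qquad\hat g_t'=B^{-1}U^\top x_t'$$

are independent unbiased estimates of $g_t$, with errors at most $4\Gamma\delta$.

*Regression.* Let $W'$ have rows $w_i-w_1$. Use the subscript $\mathcal B$ for the rows in one batch. Then

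$$\widetilde W_{\mathcal B}B-W'_{\mathcal B}=\Big(\frac1n\sum_t(y_t-W'_{\mathcal B}\hat g_t)\hat g_t'^\top\Big)\Big(\frac1n\sum_t\hat g_t\hat g_t'^\top\Big)^{-1}.$$

We have $\|\hat g_t\hat g_t'^\top-g_tg_t^\top\|\le12\Gamma^2\delta\le1/8$. By (7), the inverse exists and has norm at most $8$. The terms of the first sum are independent and centered, with Frobenius norm at most $18\sqrt s\,\Gamma^2\delta$. Summing over at most $V$ batches,

$$\mathbb E\|\widetilde WB-W'\|_F^2\le\frac{CVs^2\Gamma^4T^2\,4^{-r}}n\le\frac{V2^{-r}}{100n}\le\frac{V\varepsilon^2}{100}.$$

Markov's inequality and $JW'=W$ finish the proof. ∎

## Appendix D. Lower Bounds

### D.1 The hard instances

Let the hidden states be standard Gaussian, with density $\varphi$. Draw $W=G/(4\sqrt h)$, where $G$ is a standard Gaussian $V\times h$ matrix, and let $\pi$ be the density of $W$. In this appendix $W$ is not centered. It produces the same answers as $JW$, which is the attacker's target.

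Fix matrices $U_1,U_2$, each with $\lfloor(V-1)/2\rfloor$ orthonormal columns, whose column spaces are orthogonal to each other and to $\mathbf 1$. Put $\sigma=\sqrt{V/h}$ and $s_0=\lfloor c_0h/\ln(V/h)\rfloor$, for a small constant $c_0$. Let $\mathcal G$ be the compact set on which:

- (a) every row of $W$ has norm at most $1/2$;
- (b) the singular values of $JW$ lie in $[\sigma/8,\sigma/2]$, and $\sigma_h(U_1^\top W)\ge\sigma/16$;
- (c) $\|x\|/8\le\|W^\top x\|\le\|x\|/2$ whenever $x$ has at most $s_0$ nonzero entries;
- (d) $\|W^\top x\|\ge2V^{-3}\|x\|$ whenever $x$ has at most $h/2$ nonzero entries.

By (a) and (b), the layer $JW$ satisfies H1 and H2 for every $W\in\mathcal G$.

The Gaussian singular value bound shows that (a) and (b) fail with probability at most $CVe^{-ch}$. Condition (c) fails with probability at most $2\binom V{s_0}e^{-h/32}\le2e^{-h/64}$, for small $c_0$.

For (d), consider the distance from a row of $G$ to the span of $\lfloor h/2\rfloor-1$ other rows. It is the norm of a standard Gaussian vector of dimension at least $h/2$. It is therefore below $V^{-2}$ with probability at most $V^{-h}$. There are at most $V^{h/2}$ choices of rows. If all these distances are at least $V^{-2}$, looking at the largest coordinate of $x$ gives $\|W^\top x\|\ge V^{-2}\|x\|/(4h)$. This implies (d).

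Under (5), we conclude that $\pi(\mathcal G^c)\le V^{-7}$.

Let $\mathcal G^+$ consist of the matrices within Frobenius distance $V^{-3}$ of $\mathcal G$. On $\mathcal G^+$, rows have norm at most $1$, condition (c) holds with constants $1/16$ and $1$, and

$$\|W^\top x\|\ge V^{-3}\|x\|\quad\text{whenever $x$ has at most $h/2$ nonzero entries.} \tag{8}$$

### D.2 The gradient of a cell

Let $\mathcal A$ be the set of tokens returned on a prompt, so that $|\mathcal A|\le k$. Up to a null set, the cell is

$$K=\{g:\ \langle n_f,g\rangle\ge t_f\ \text{ for all }f=(a,j),\ a\in\mathcal A,\ j\ne a\}.$$

Here $\delta_f=e_a-e_j$ and $n_f=W^\top\delta_f$. The number $t_f$ is the largest value of $b_j-b_a$ among the queries answered by $a$. There are at most $V^2$ constraints.

By (8), $\|n_f\|\ge V^{-3}$, and distinct unordered pairs have nonparallel normals. If the hyperplanes of $(a,j)$ and $(j,a)$ coincide, then $p$ vanishes identically near $\mathcal G^+$. Otherwise all the hyperplanes are distinct. Moving one of them changes $p$ at a rate equal to the integral of $\varphi$ times its outward normal velocity over its face. These integrals are continuous in $W$ by dominated convergence. Thus $p$ is continuously differentiable near $\mathcal G^+$.

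Suppose $p>0$. Let $\nu_f$ be surface measure on the face $K\cap\{\langle n_f,g\rangle=t_f\}$, weighted by $\varphi(g)/(p\|n_f\|)$. Define

$$\mu_f=\int d\nu_f\ge0,\qquad m_f=\int g\,d\nu_f,\qquad\lambda=\sum_f\mu_f\delta_f.$$

The differentiation rule just described gives

$$\Lambda=\sum_f\delta_fm_f^\top.$$

For a polynomial $\psi$, the divergence theorem gives $\mathbb E[g\psi-\nabla\psi\mid K]=\sum_fn_f\int\psi\,d\nu_f$. Taking $\psi=1$, and then each coordinate of $g$, yields

$$W^\top\lambda=\bar g:=\mathbb E[g\mid K],\qquad W^\top\Lambda=\mathbb E[gg^\top\mid K]-I. \tag{9}$$

**Lemma 4.** *With $R=\sqrt{8L+48\ln V}$,*

$$\|W^\top\lambda\|\le\sqrt{2L},\qquad\|W^\top\Lambda\|_F\le4L+\tfrac12,\qquad\|m_f\|\le R\mu_f+V^{-2}.$$

**Proof.** Jensen's inequality gives $t\,\mathbb E[\xi\mid K]\le L+\ln\mathbb Ee^{t\xi}$ for $t>0$. Taking $\xi=\langle u,g\rangle$ for a unit vector $u$ and optimizing over $t$ proves the first bound.

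For the second, take $\xi=g^\top Sg-\operatorname{tr}S$, where $S$ is symmetric and $\|S\|_F=1$. For $|x|\le1/4$ we have $-x-\frac12\ln(1-2x)\le2x^2$. Diagonalizing $S$ gives $\ln\mathbb Ee^{\xi/4}\le1/8$, and the bound follows with $t=1/4$.

For the third, use

$$|x|\le R+2e^{-R^2/8}e^{x^2/4}.$$

For a unit vector $u$, the function $e^{\langle u,g\rangle^2/4}\varphi(g)$ is $\sqrt2$ times the density of $N(0,I+uu^\top)$. Its integral over any hyperplane is therefore at most $1$. Hence

$$|\langle u,m_f\rangle|\le R\mu_f+2V^3e^{L-R^2/8}\le R\mu_f+V^{-2}.\qquad∎$$

**Proof of Lemma 3(i).** Split any $x\in\mathbb R^V$ into blocks $x_0,x_1,\dots$ of $s_0$ coordinates, in decreasing order of magnitude. Then $\sum_{i\ge1}\|x_i\|\le\|x\|_1/\sqrt{s_0}$. Applying (c) to each block gives

$$\|x\|\le16\|W^\top x\|+\beta\|x\|_1,\qquad\beta=17/\sqrt{s_0}. \tag{10}$$

The assumption on $k$ ensures that $\beta\sqrt k\le1/4$.

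For $j\notin\mathcal A$, we have $\lambda_j=-\sum_{a\in\mathcal A}\mu_{(a,j)}\le0$. The coordinates of $\lambda$ sum to zero, so

$$\sum_{j\notin\mathcal A}\sum_{a\in\mathcal A}\mu_{(a,j)}=\sum_{j\notin\mathcal A}|\lambda_j|=\sum_{a\in\mathcal A}\lambda_a\le\sqrt k\,\|\lambda\|. \tag{11}$$

Thus $\|\lambda\|_1\le2\sqrt k\,\|\lambda\|$. By (10) and Lemma 4, $\|\lambda\|\le32\sqrt{2L}$.

Let $\Lambda_j$ denote row $j$ of $\Lambda$. Bound the rows in $\mathcal A$ by Cauchy–Schwarz, and the other rows by Lemma 4 and (11). This gives

$$\sum_j\|\Lambda_j\|\le\sqrt k\,\|\Lambda\|_F+32R\sqrt{2kL}+1.$$

Now apply (10) to each column of $\Lambda$ and use Minkowski's inequality:

$$\|\Lambda\|_F\le16\|W^\top\Lambda\|_F+\beta\sum_j\|\Lambda_j\|\le64L+8+\tfrac14\|\Lambda\|_F+8R\sqrt{2L}+\tfrac14.$$

Since $R\sqrt{2L}\le5L+24\ln V$, the claim follows. ∎

**Proof of Lemma 3(ii).** Let $\Sigma$ be the covariance of $g$ given $K$.

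*Mass of a face.* We have $\langle n_f,m_f\rangle=t_f\mu_f$. Thus (9) gives

$$\sum_f\mu_f\big(\langle n_f,\bar g\rangle-t_f\big)=\|\bar g\|^2-\operatorname{tr}(W^\top\Lambda)=h-\operatorname{tr}\Sigma\le h.$$

Given $K$, the variable $\langle n_f,g\rangle-t_f$ is nonnegative and log-concave. Its mean is at least its standard deviation, so

$$\mu_f\le h\big/\sqrt{n_f^\top\Sigma n_f}. \tag{12}$$

*Few directions have small variance.* The relative entropy of the conditional law with respect to $N(0,I)$ is $L$. Gaussians maximize entropy at a given covariance, so the eigenvalues $v_i$ of $\Sigma$ satisfy

$$\sum_i(v_i-1-\ln v_i)\le2L.$$

Every term is nonnegative. Put $s_1=\lfloor h/4\rfloor$ and $\vartheta=e^{-1/2-L/s_1}$. Fewer than $s_1$ eigenvalues are below $\vartheta^2$. Let $E$ be the span of their eigenvectors.

Call a constraint $f$ *thin* if $\operatorname{dist}(n_f,E)<V^{-5}$. By (12), every other constraint satisfies $\mu_f\le hV^5/\vartheta$.

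*Thin constraints involve few tokens.* View them as edges of a graph on $[V]$. Suppose this graph contains a forest with $s_1$ edges. Since $\dim E<s_1$, there is a unit vector $(\alpha_f)$, indexed by these edges, such that $\sum_f\alpha_fn_f$ is orthogonal to $E$. For $x=\sum_f\alpha_f\delta_f$, this implies

$$\|W^\top x\|\le\sqrt{s_1}\,V^{-5}.$$

In a forest, each $\alpha_f$ is, up to sign, the sum of the coordinates of $x$ on one side of $f$. Hence $\|x\|_1\ge1/\sqrt{s_1}$. The vector $x$ has at most $2s_1$ nonzero entries, so (8) gives

$$\|W^\top x\|\ge V^{-3}/(\sqrt2\,s_1).$$

The two inequalities contradict each other. A spanning forest therefore has fewer than $s_1$ edges, and the set $S$ of tokens touched by thin constraints has size at most $h/2$.

*Conclusion.* The rows of $\Lambda$ outside $S$ involve no thin constraint. By Lemma 4,

$$\sum_{j\notin S}\|\Lambda_j\|\le2hV^7R/\vartheta+2.$$

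For the rows in $S$, (8) and $\|w_j\|\le1$ give

$$\|\Lambda_S\|_F\le V^3\Big(\|W^\top\Lambda\|_F+\sum_{j\notin S}\|\Lambda_j\|\Big).$$

Both $L$ and $R$ are at most $CVe^{L/s_1}$. Using Lemma 4 and $s_1\ge h/8$, we obtain $\|\Lambda\|_F\le V^Ce^{2L/s_1}\le V^Ce^{16L/h}$. ∎

### D.3 Proof of Lemma 2

Take an optimal attack and draw $W\sim\pi$. The probability that $W\in\mathcal G$ and the attack succeeds is at least $\frac23(1-V^{-7})\ge\frac12$. Fix the attack's random choices so that this remains true.

For each transcript $\omega$, let $\Pi_\omega$ be a rank-$h$ orthogonal projector whose range contains the columns of the output. Define

$$\mathcal S_\omega=\{W\in\mathcal G:\ \|(I-\Pi_\omega)JW\|_F\le\varepsilon\sqrt V\}.$$

Then $\sum_\omega\int_{\mathcal S_\omega}\pi(W)P_W(\omega)\,dW\ge1/2$.

**Removing the change of basis.** A *slice* is an affine subspace on which only $Y=U_2^\top W$ varies. It has dimension $D=h\lfloor(V-1)/2\rfloor$. We claim that its intersection with $\mathcal S_\omega$ has diameter at most $45\varepsilon\sqrt V$.

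Take $W,W'$ in this intersection. Put $Z=JW$ and $Z'=JW'$, and let $\Pi'$ project onto the column space of $Z'$. The two projectors have equal rank, so (b) gives

$$\|(I-\Pi')\Pi_\omega\|_F=\|(I-\Pi_\omega)\Pi'\|_F\le8\varepsilon\sqrt V/\sigma.$$

Since $\|Z\|\le\sigma/2$, we can write $Z=Z'B+F$ with $F=(I-\Pi')Z$ and $\|F\|_F\le5\varepsilon\sqrt V$.

On a slice, $U_1^\top Z=U_1^\top Z'=U_1^\top W$. Therefore $U_1^\top W(I-B)=U_1^\top F$, and (b) gives $\|I-B\|_F\le80\varepsilon\sqrt V/\sigma$. It follows that

$$\|W-W'\|_F=\|Z-Z'\|_F\le45\varepsilon\sqrt V.$$

**Concentration requires information.** Let $\rho\ge0$ be Lipschitz and compactly supported on $\mathbb R^D$. Integration by parts gives

$$(D-2)\int\frac{\rho(y)}{\|y\|^2}\,dy=-\int\frac{\langle\nabla\rho(y),y\rangle}{\|y\|^2}\,dy.$$

Cauchy–Schwarz then gives Hardy's inequality, $\int\rho/\|y\|^2\le(D-2)^{-2}\int_{\rho>0}\|\nabla\rho\|^2/\rho$. After a translation, every measurable set $\mathcal S$ of diameter at most $d$ satisfies

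$$\int_{\mathcal S}\rho\le\frac{d^2}{(D-2)^2}\int_{\rho>0}\frac{\|\nabla\rho\|^2}\rho. \tag{13}$$

Let $\chi(W)=\max\{0,1-V^3\operatorname{dist}(W,\mathcal G)\}$, with distance in Frobenius norm. This function equals $1$ on $\mathcal G$ and vanishes outside $\mathcal G^+$. Moreover,

$$\mathbb E_\pi\|\nabla\chi\|_F^2\le V^6\pi(\mathcal G^c)\le1,\qquad\mathbb E_\pi\|\nabla_Y\ln\pi\|_F^2=16hD.$$

Apply (13) on each slice to $\rho=\chi^2\pi P_W(\omega)$. Integrating over slices and summing over $\omega$ gives

$$\frac12\le\frac{3\cdot45^2\varepsilon^2V}{(D-2)^2}\Big(4+16hD+\sup_{\mathcal G^+}\mathcal I\Big)\le C\varepsilon^2\Big(1+\frac{\sup_{\mathcal G^+}\mathcal I}{Vh^2}\Big).$$

For $\varepsilon\le c$, this proves the lemma. ∎

### D.4 Proofs of Theorems 3 and 4

Fix $W\in\mathcal G^+$ and a deterministic attack with budget $Q$. Number the prompts in order of first use, so that only the first $Q$ matter.

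The probability of a transcript is the product of the measures of its cells. Given the past, the hidden states are independent, and each is conditioned to lie in its current cell. The next answer is therefore $a$ with probability $p_a/p$, where $p$ and $p_a$ are the measures of the queried prompt's cell before and after that answer.

Let $\Lambda^{(t)}$ be the gradient of the log-measure of prompt $t$'s cell, viewed as a process indexed by queries. It starts at zero. Differentiating $\sum_ap_a=p$ shows that it is a martingale. Here we use that $\nabla p_a=0$ wherever $p_a=0$, since $p_a$ is nonnegative and differentiable.

Each query changes only one of these martingales, so they are orthogonal even when the attacker interleaves prompts. At the end of the attack,

$$\mathcal I(W)=\sum_t\mathbb E\|\Lambda^{(t)}\|_F^2. \tag{14}$$

Let $\iota_q=\ln(p/p_a)$ for the answer to query $q$. The final value $L_t$ for prompt $t$ is the sum of $\iota_q$ over its $k_t\le k$ queries.

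**Proof of Theorem 3.** A query has at most $V$ answers, so $\mathbb P(\iota_q>x)\le Ve^{-x}$ and $\mathbb E\iota_q^2\le C\ln^2V$. By Cauchy–Schwarz, $\sum_tL_t^2\le k\sum_q\iota_q^2$. Lemma 3(i) and (14) give

$$\mathcal I(W)\le CQk\ln^2V.$$

Combining this with Lemma 2 proves the theorem. ∎

**Proof of Theorem 4.** Put $\alpha=32/h$, which is less than $1$ under (5). By concavity,

$$\mathbb E[e^{\alpha\iota_q}\mid\text{past}]=\sum_a(p_a/p)^{1-\alpha}\le V^\alpha.$$

Thus $e^{\alpha L_t}V^{-\alpha k_t}$, evaluated after each query, is a supermartingale starting at $1$. Hence $\mathbb Ee^{\alpha L_t}\le V^{\alpha k}$. Lemma 3(ii) and (14) give

$$\mathcal I(W)\le Q\,V^{C+32k/h}.$$

Combining this with Lemma 2 proves the theorem. ∎
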